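# Common Nonmonotone Equilibrium Problems with Faulty Agents: A Strongly Convergent Asynchronous Inertial Algorithm with Armijo Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $N$ nonmonotone equilibrium problems in a real Hilbert space, each known to one agent of a network. Up to $q$ agents may send arbitrary false messages, and only $N-q$ honest agents are required to share a Minty solution. The honest bifunctions are convex in the second variable and satisfy norm continuity conditions weaker than joint weak continuity. Delays may be unbounded, provided that old messages are eventually replaced. If $N\ge 3q+1$ and the network stays connected after deleting at most $2q$ agents, then under our inertial algorithm all honest agents converge strongly to one point, which solves all but at most $q$ of the honest problems. For deterministic methods and $N\ge3$, both network conditions are necessary and the loss of $q$ problems cannot be reduced. The cost grows exponentially with $q$, and we show that this is unavoidable for deterministic black-box methods. For $q=0$ we obtain strong convergence to a common solution with arbitrary bounded inertial parameters.

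**MSC:** 47J25; 65K15; 90C33; 68W15

**Keywords:** nonmonotone equilibrium problems; Minty solution; inertial term; asynchronous parallel algorithm; Byzantine faults

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\Omega\supset C$ is open and convex. Given $f:C\times\Omega\to\mathbb R$ with $f(x,x)=0$ on $C$, the equilibrium problem [1] asks for a point of
$$EP(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}. \tag{1.1}$$
The corresponding Minty problem has the solution set
$$S_M(f)=\{x\in C: f(y,x)\le0\ \ \forall y\in C\}. \tag{1.2}$$
Minimization problems, variational inequalities and Nash equilibrium problems can all be written in the form (1.1).

Dinh and Kim [2] and Strodiot et al. [3] showed that monotonicity can be replaced by the condition $S_M(f)\neq\emptyset$ if the cutting half-spaces are accumulated. Iyiola et al. [4] added an inertial term. In 2021, Kankam et al. [5] treated $N$ bifunctions by the following scheme; see also [6].

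**Algorithm 1.1.** Start with $x_0,x_1\in C_1=C$.

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $0\le\theta_n\le\theta<1$ and $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$.

**Step 2:** For each $i$, minimize $f_i(w_n,\cdot)+\frac\rho2\|\cdot-w_n\|^2$ over $C$, and obtain a half-space $B_n^i$ by an Armijo linesearch.

**Step 3:** Put $C_{n+1}=C_n\cap\bigcap_{i=1}^NB_n^i$ and $x_{n+1}=P_{C_{n+1}}(w_n)$.

Their main result [5, Theorem 3.4] states that $\{x_n\}$ converges weakly to a point of $\bigcap_iEP(C,f_i)$. It assumes that $\bigcap_{i=1}^NS_M(f_i)\ne\emptyset$ and that each $f_i$ is convex in the second variable and jointly weakly continuous. For one bifunction, strong convergence under the same hypotheses is obtained by projecting a fixed point instead of $w_n$; see Deng et al. [7], who build on [3, 8].

Algorithm 1.1 needs a coordinator which waits for all $N$ half-spaces and then trusts them forever. One bifunction that does not fit the others, or one wrong half-space, can make $C_n$ empty.

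Faults of arbitrary kind, called Byzantine, have been studied in distributed computing. Agreement on a scalar in the presence of $q$ faulty agents requires $N\ge3q+1$ and a $(2q+1)$-connected network [9, 10]. Asynchronous agreement on a point in the convex hull of the honest vectors in $\mathbb R^d$ requires $N>(d+2)q$ [11], so that tool is unavailable in infinite dimensions. For convex problems in finite dimensions, Su and Vaidya [12] showed that $q$ honest cost functions may have to be given up. Gupta and Vaidya [13] and Zhu et al. [14] obtained exact solutions under redundancy conditions. We know of no such result for nonmonotone equilibrium problems.

In this work we require a common Minty solution only for an unknown subfamily of $N-q$ honest agents, and we remove the coordinator and all bounds on delays. Under conditions (B1)–(B3) and (T) below, we prove strong convergence to a point solving all but at most $q$ of the honest problems (Theorem 3.4). The network has to satisfy only the two scalar conditions above, whatever the dimension of $H$. Theorems 3.6–3.8 show that, for deterministic methods, these conditions, the loss of $q$ problems and an exponential cost are all unavoidable.

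Several ingredients are borrowed. The linesearch is that of [2], and projecting a fixed point goes back to Haugazeau; see [15, 16]. Cuts are exchanged over a fault-free network in [17]. Subfamilies of size $N-q$ are enumerated in [13], disjoint paths are used in [9], and the center in Definition 2.2 is a device of [18]. What we add is a way to obtain one common limit from these ingredients. Exchanging projections forces the honest members of each subfamily to agree, even when that subfamily contains faulty agents. An integer-valued rule then makes all honest agents settle on the same subfamily.

## 2. Preliminaries and Lemmas

Fix $a\in C$ and adjoin a symbol $\infty$ to $H$. For $v\in H$ put
$$|v|=\|v-a\|,\qquad W(v)=\{z\in H:\langle a-v,z-v\rangle\le0\},$$
and put $|\infty|=+\infty$ and $W(\infty)=\emptyset$. For a closed convex set $D$, let $\Pi(D)=P_D(a)$ if $D\neq\emptyset$, and let $\Pi(\emptyset)=\infty$.

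**Lemma 2.1.**

1. $D\subset W(\Pi(D))$ for every closed convex set $D$.
2. If $z\in W(v)$, then $|z|^2\ge|v|^2+\|z-v\|^2$.
3. If $D_1\supset D_2\supset\cdots$ are closed and convex, then $|\Pi(D_n)|$ is nondecreasing. If it is bounded, then $\Pi(D_n)$ converges strongly to a point of $\bigcap_nD_n$.

*Proof.* Part 1 is the variational characterization of the projection. Part 2 follows by expanding $\|(z-v)+(v-a)\|^2$. For $m\ge n$ and $D_m\ne\emptyset$, these two parts give
$$\|\Pi(D_m)-\Pi(D_n)\|^2\le|\Pi(D_m)|^2-|\Pi(D_n)|^2,$$
which proves part 3. ∎

**Definition 2.2.** The *height* of a list $v_1,\dots,v_{2q+1}\in H\cup\{\infty\}$ is the median of the numbers $|v_l|$. If the height is finite, the *center* of the list is the first entry $v_l\in H$ that minimizes the radius of the smallest closed ball about $v_l$ containing at least $q+1$ entries. If the height is infinite, the center is $\infty$.

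**Lemma 2.3.** Suppose that at least $q+1$ entries of the list are marked. Then the height lies between the least and the greatest value of $|v_l|$ over the marked entries. If all marked entries are within $\varepsilon$ of $c\in H$, then the center is within $3\varepsilon$ of $c$.

*Proof.* Any $q+1$ entries include a marked one, which gives the first assertion. For the second, the ball of radius $2\varepsilon$ about a marked entry contains $q+1$ entries. So the same is true of the ball of radius $2\varepsilon$ about the center, and that ball contains a marked entry. ∎

We use the fan form of Menger's theorem.

**Lemma 2.4.** [19, Section 3.3] Suppose that a graph has more than $s$ vertices and stays connected after deleting any set of fewer than $s$ vertices. If $J$ is a set of at least $s$ vertices and $k\notin J$, then there are $s$ paths from $J$ to $k$, any two of which have only $k$ in common.

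Our assumptions on a bifunction are the following.

**(B1)** $f(x,x)=0$ and $f(x,\cdot)$ is convex on $\Omega$, for every $x\in C$.

**(B2)** $f$ is continuous on $C\times\Omega$ in the norm topology.

**(B3)** If $x_n\to x$ in $C$, then $f(x_n,\cdot)\to f(x,\cdot)$ uniformly on bounded subsets of $C$.

They hold for $f(x,y)=\langle F(x),y-x\rangle$ whenever $F:C\to H$ is norm continuous. Such a bifunction need not be jointly weakly continuous: for $F=I$ and an orthonormal sequence $\{e_n\}$, we have $f(e_n,0)=-1$.

By (B1) and (B2), for every $z\in C$ the set
$$\partial_2f(z,z)=\{u\in H:f(z,y)\ge\langle u,y-z\rangle\ \ \forall y\in\Omega\}$$
is nonempty.

**Lemma 2.5.**

1. Joint weak continuity, as assumed in [5], implies (B2) and (B3).
2. Under (B1) and (B2), the set $\bigcup_{z\in Q}\partial_2f(z,z)$ is bounded for every compact $Q\subset C$.

*Proof.* 1. Condition (B2) is immediate. If (B3) fails, there are $x_n\to x$ and a bounded sequence $\{y_n\}\subset C$ such that $|f(x_n,y_n)-f(x,y_n)|$ stays away from zero. Along a subsequence $y_n\rightharpoonup y\in C$. Both terms then tend to $f(x,y)$, a contradiction.

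2. Let $c\in C$. By (B2) there are $\delta,M>0$ such that $y\in\Omega$ and $f(z,y)\le M$ whenever $z\in C$, $\|z-c\|\le\delta$ and $\|y-c\|\le2\delta$. For such $z$ and $0\ne u\in\partial_2f(z,z)$, the choice $y=z+\delta u/\|u\|$ gives $\|u\|\le M/\delta$. Finitely many such neighborhoods cover $Q$. ∎

## 3. Main results

Let $\Gamma$ be an undirected graph on $V=\{1,\dots,N\}$, and let $q\ge0$ be an integer. Agent $i$ holds $f_i$, communicates only with its neighbors, and knows which neighbor sent each message. The agents in an unknown set $G\subset V$ are *honest*, that is, they follow the algorithm. The others are *faulty*. They may collude, stay silent, or send anything to each neighbor, and nothing is assumed about their bifunctions. The network condition is:

**(N)** $N\ge3q+1$, and $\Gamma$ stays connected after deleting any set of at most $2q$ vertices.

Let $\mathcal J$ be the list of all $J\subset V$ with $\#J\ge N-q$, arranged in a fixed order of nonincreasing cardinality. For each $J\in\mathcal J$ and $k\notin J$, fix $2q+1$ paths from $J$ to $k$ as in Lemma 2.4. This is possible by (N). Indeed, such a pair exists only if $q\ge1$, and then $N>2q+1$ and $\#J\ge2q+1$.

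**Algorithm 3.1** (for agent $i$).

**Step 1:** All agents use the same $a\in C$, $R>0$, $\rho>0$ and $\eta\in(0,1)$. Choose $x_0^i,x_1^i\in C$ and any bounded real sequence $\{\theta_n^i\}$. For each $J\in\mathcal J$ containing $i$, put $D_1^{i,J}=C$ and $p_1^{i,J}=a$. Set $n=1$.

**Step 2:** Compute $w_n^i=P_C\big(x_n^i+\theta_n^i(x_n^i-x_{n-1}^i)\big)$.

**Step 3:** Compute
$$y_n^i=\operatorname{argmin}\Big\{f_i(w_n^i,y)+\frac\rho2\|y-w_n^i\|^2:y\in C\Big\}.$$

**Step 4:** For $m=0,1,2,\dots$, put $z=(1-\eta^m)w_n^i+\eta^my_n^i$ and pick any $u\in\partial_2f_i(z,z)$, until
$$\langle u,w_n^i-y_n^i\rangle\ge\frac\rho2\|w_n^i-y_n^i\|^2. \tag{3.1}$$
Call the accepted values $m_n^i,z_n^i,u_n^i$, and put $B_n^i=\{x\in H:\langle u_n^i,x-z_n^i\rangle\le0\}$.

**Step 5:** For each $J\in\mathcal J$ with $i\in J$, let $v^{j,J}$ be the vector for $J$ last received from the neighbor $j\in J$. Put
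$$D_{n+1}^{i,J}=D_n^{i,J}\cap B_n^i\cap\bigcap_{j\in J,\ j\text{ adjacent to }i}W(v^{j,J}),\qquad p_{n+1}^{i,J}=\Pi(D_{n+1}^{i,J}),\qquad r_{n+1}^{i,J}=|p_{n+1}^{i,J}|. \tag{3.2}$$

**Step 6:** For each $J\in\mathcal J$ with $i\notin J$, list the entries last received along the $2q+1$ fixed paths from $J$ to $i$. Let $r_{n+1}^{i,J}$ be the height and $p_{n+1}^{i,J}$ the center of this list.

**Step 7:** Define the *level* $\lambda(r)=\max\{1,\lceil r/R\rceil\}$, with $\lambda(+\infty)=+\infty$. Take the first $J\in\mathcal J$ for which $\lambda(r_{n+1}^{i,J})$ is least, and put $x_{n+1}^i=p_{n+1}^{i,J}$. If this is $\infty$, put $x_{n+1}^i=x_n^i$ instead.

**Step 8:** Send the neighbors message number $n+1$. It contains $p_{n+1}^{i,J}$ for every $J\ni i$, and this vector is also the entry for each fixed path of $J$ that starts at $i$. For each fixed path having $i$ as an inner vertex, it contains the entry last received from the predecessor on that path. Replace $n$ by $n+1$ and return to Step 2.

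No agent waits for another. Until something arrives from a neighbor, an agent uses message number 1, all of whose entries equal $a$. Missing or unreadable entries are also read as $a$. We assume total asynchronism in the sense of [20]:

**(T)** Every honest agent performs infinitely many iterations. The iterations of the honest agents can be arranged in one sequence in which each message is sent before it is read. For honest neighbors $i,j$, the number $\tau_{ij}(n)$ of the message of $j$ that $i$ reads in its $n$th iteration tends to infinity.

This permits unbounded delays and lost or reordered messages.

**Remark 3.2.**

1. As in [2], $B_n^i$ is based at $z_n^i$. The half-space printed in [5, (3.3)] is based at $y_n^i$ and can exclude the solution. For example, if $C=\mathbb R$, $f(x,y)=x(y-x)$, $\rho=\frac12$ and $w_n=1$, it is $(-\infty,-1]$, while the only solution is $0$. The projection in Step 2 ensures that $z_n^i\in C$, where the Minty inequality applies.

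2. Each agent solves one subproblem and performs one linesearch per iteration, as in Algorithm 1.1. The number of projections and the message length grow with $\#\mathcal J=\sum_{s\le q}\binom Ns$. For $q=0$ there is one projection in Step 5, and each message is a single vector.

The next lemma contains everything we need about the bifunctions. We omit the index $i$.

**Lemma 3.3.** Let $f$ satisfy (B1)–(B3), let $\{w_n\}\subset C$, and let $y_n$ and $B_n$ be given by Steps 3 and 4.

1. The linesearch terminates.
2. $S_M(f)\subset B_n$ for all $n$.
3. If $w_n\to x^*$ and $x^*\in B_n$ for all $n$, then $x^*\in EP(C,f)$.

*Proof.* For $w\in C$, the function $\varphi_w=f(w,\cdot)+\frac\rho2\|\cdot-w\|^2$ is continuous and strongly convex. It has a unique minimizer $y(w)$ on $C$, and
$$\varphi_w(x)\ge\varphi_w(y(w))+\frac\rho2\|x-y(w)\|^2\qquad\forall x\in C. \tag{3.3}$$
The choice $x=w$ gives
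$$f(w,y(w))\le-\rho\|w-y(w)\|^2. \tag{3.4}$$

1. If $y_n=w_n$, then (3.1) holds for $m=0$. Suppose $y_n\ne w_n$. For $m\ge1$, the trial point $z$ and every $u\in\partial_2f(z,z)$ satisfy
$$(1-\eta^m)\langle u,y_n-w_n\rangle=\langle u,y_n-z\rangle\le f(z,y_n).$$
Hence (3.1) holds whenever
$$f\big((1-\eta^m)w_n+\eta^my_n,\;y_n\big)<-\frac\rho2\|w_n-y_n\|^2. \tag{3.5}$$
By (3.4) and (B2), this is true for all large $m$.

2. If $x\in S_M(f)$, then $\langle u_n,x-z_n\rangle\le f(z_n,x)\le0$.

3. Put $\bar y=y(x^*)$. We first show that $y_n\to\bar y$. Choose $s_n\in\partial_2f(w_n,w_n)$. By (3.4),
$$\rho\|y_n-w_n\|^2\le-f(w_n,y_n)\le\|s_n\|\,\|y_n-w_n\|.$$
The sequence $\{s_n\}$ is bounded by Lemma 2.5, so $\{y_n\}$ is bounded. Let $\varepsilon_n$ be the supremum of $|\varphi_{w_n}-\varphi_{x^*}|$ over $\{\bar y,y_1,y_2,\dots\}$. By (B3), $\varepsilon_n\to0$. From (3.3) we get
$$\frac\rho2\|y_n-\bar y\|^2\le\varphi_{x^*}(y_n)-\varphi_{x^*}(\bar y)\le\varphi_{w_n}(y_n)-\varphi_{w_n}(\bar y)+2\varepsilon_n\le2\varepsilon_n,$$
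so $y_n\to\bar y$.

Suppose that $\bar y\neq x^*$. By (3.4) and (B2), there is $\bar m\ge1$ for which (3.5) holds with $x^*,\bar y,\bar m$ in place of $w_n,y_n,m$. By (B2) again, (3.5) holds with $m=\bar m$ for all large $n$, and therefore $m_n\le\bar m$. Since $\{w_n\}$ and $\{y_n\}$ converge, the points $z_n$ lie in a compact subset of $C$. Hence $\{u_n\}$ is bounded. As $x^*\in B_n$, for large $n$ we have
$$0\ge\langle u_n,x^*-w_n\rangle+\eta^{m_n}\langle u_n,w_n-y_n\rangle\ge-\|u_n\|\,\|x^*-w_n\|+\frac{\rho\,\eta^{\bar m}}2\|w_n-y_n\|^2.$$
The right side has a positive limit, which is impossible.

Thus $x^*$ minimizes $\varphi_{x^*}$ on $C$. For $y\in C$ and $t\in(0,1]$, convexity gives
$$0\le\varphi_{x^*}\big(x^*+t(y-x^*)\big)\le tf(x^*,y)+\frac{\rho t^2}2\|y-x^*\|^2.$$
Dividing by $t$ and letting $t\to0$ yields $f(x^*,y)\ge0$. ∎

We now prove the convergence theorem.

**Theorem 3.4.** Assume (N) and (T), and let $f_i$ satisfy (B1)–(B3) for every $i\in G$. Suppose that there is a set $G_0\subset G$ with
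$$\#G_0\ge N-q\qquad\text{and}\qquad S:=\bigcap_{i\in G_0}S_M(f_i)\ne\emptyset.$$
Then, whatever the faulty agents do, there are $x^*\in C$ and $J^*\in\mathcal J$ such that Algorithm 3.1 has the following properties.

1. $\|x_n^i-x^*\|\to0$ for every $i\in G$.
2. $x^*\in EP(C,f_i)$ for every $i\in G\cap J^*$. In particular, $x^*$ solves all but at most $q$ of the honest problems, and hence at least $N-2q$ of them.
3. If $\operatorname{dist}(a,S)\le R$, then $\#J^*\ge\#G_0$, so at most $N-\#G_0$ honest problems remain unsolved.

*Proof.* The proof has five steps.

**Step (i):** *For each $J\in\mathcal J$ there is $r^J\in[0,+\infty]$ such that $r_n^{i,J}\uparrow r^J$ for all $i\in G\cap J$. If $r^J<+\infty$, there is $p^J\in C$ such that $p_n^{i,J}\to p^J$ for all $i\in G\cap J$.*

Fix $J$. For $i\in G\cap J$, the sets $D_n^{i,J}$ are closed, convex and decreasing, regardless of the messages received. By Lemma 2.1, $r_n^{i,J}$ increases to some $r^i\in[0,+\infty]$. If $r^i$ is finite, then $p_n^{i,J}$ converges strongly to some $p^i\in\bigcap_nD_n^{i,J}$.

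Let $i,j\in G\cap J$ be neighbors with $r^i<+\infty$, and write $\tau=\tau_{ij}(n)$. By (3.2), $p_{n+1}^{i,J}\in W(p_\tau^{j,J})$. So $p_\tau^{j,J}\ne\infty$, and Lemma 2.1 gives
$$\big(r_{n+1}^{i,J}\big)^2\ge\big(r_\tau^{j,J}\big)^2+\big\|p_{n+1}^{i,J}-p_\tau^{j,J}\big\|^2. \tag{3.6}$$
Since $\tau\to\infty$, we obtain $r^j\le r^i<+\infty$. Exchanging $i$ and $j$ gives $r^i=r^j$, and then (3.6) gives $p^i=p^j$.

The set $G\cap J$ arises from $V$ by deleting at most $2q$ vertices. By (N) it is nonempty and induces a connected graph. The claim follows.

**Step (ii):** *For every $J\in\mathcal J$ and every $i\in G$, we have $r_n^{i,J}\le r^J$ for $n\ge2$ and $r_n^{i,J}\to r^J$. If $r^J<+\infty$, then $p_n^{i,J}\to p^J$.*

Only the case $i\notin J$ remains. The $2q+1$ paths from $J$ to $i$ meet only at $i$, and there are at most $q$ faulty agents. So at least $q+1$ of the paths consist of honest agents. Consider such a path, starting at $j\in G\cap J$. By (T) and induction along the path, the entry that $i$ reads in iteration $n$ equals $p_{\sigma(n)}^{j,J}$ for some $\sigma(n)\to\infty$. Mark these entries. The claim follows from Step (i) and Lemma 2.3.

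**Step (iii):** *$r^{G_0}\le\operatorname{dist}(a,S)$.*

We show that $S\subset D_n^{i,G_0}$ for all $i\in G_0$ and all $n$, by induction along the sequence of iterations in (T). This holds initially, because $S\subset C$. Consider an update (3.2) with $J=G_0$. By Lemma 3.3, $S\subset B_n^i$. Each vector $v^{j,G_0}$ comes from an honest agent, so it equals $\Pi(D_\tau^{j,G_0})$ for a set constructed earlier. The induction hypothesis and Lemma 2.1 give
$$S\subset D_\tau^{j,G_0}\subset W(v^{j,G_0}).$$
Thus $S\subset D_{n+1}^{i,G_0}$, and the claim follows.

**Step (iv):** *All honest agents eventually select the same member of $\mathcal J$.*

Let $J^*$ be the first member of $\mathcal J$ that minimizes $\lambda(r^J)$. By Step (iii), $r^{J^*}$ is finite. Fix $i\in G$.

If $r^J<+\infty$, then $r_n^{i,J}$ tends to $r^J$ from below. Since $\lambda$ is integer-valued and continuous from the left, $\lambda(r_n^{i,J})=\lambda(r^J)$ for large $n$. If $r^J=+\infty$, then $\lambda(r_n^{i,J})\to+\infty$. The list $\mathcal J$ is finite, so agent $i$ selects $J^*$ in Step 7 for all large $n$. By Step (ii), $x_n^i\to x^*:=p^{J^*}$. This proves part 1.

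If $\operatorname{dist}(a,S)\le R$, then $\lambda(r^{G_0})=1$. Hence $J^*$ does not come after $G_0$ in the list, and $\#J^*\ge\#G_0$.

**Step (v):** *The limit solves the problems in $G\cap J^*$.*

Let $i\in G\cap J^*$. Since $\{\theta_n^i\}$ is bounded and $x_n^i\to x^*\in C$, we have $w_n^i\to x^*$. By Step (i), $x^*\in D_{n+1}^{i,J^*}\subset B_n^i$ for all $n$. Lemma 3.3 gives $x^*\in EP(C,f_i)$. At most $N-\#J^*$ honest problems are therefore unsolved, which proves parts 2 and 3. ∎

For $q=0$ we obtain a strengthened form of [5, Theorem 3.4]. By Lemma 2.5, it applies to every family of bifunctions considered there.

**Corollary 3.5.** Let $q=0$, let $\Gamma$ be connected, and assume that all agents are honest and (T) holds. If every $f_i$ satisfies (B1)–(B3) and $\bigcap_{i=1}^NS_M(f_i)\neq\emptyset$, then all the sequences $\{x_n^i\}$ converge strongly to the same point of $\bigcap_{i=1}^NEP(C,f_i)$.

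We next show that (N) and the count in Theorem 3.4 are sharp already on the real line. Let $C=[0,3]$. For a nonempty closed interval $I\subset C$, put
$$f_I(x,y)=(x-P_Ix)(y-x).$$
Then (B1)–(B3) hold and $EP(C,f_I)=S_M(f_I)=I$.

Consider any deterministic synchronous method in which each agent knows $\Gamma$, $q$, its own name and its own interval, and may send messages of any kind. Call the method *$q$-resilient* if, whenever at most $q$ agents are faulty and the honest intervals have a common point, the honest outputs converge to one limit that solves at least one honest problem. Under (N), Algorithm 3.1 is such a method.

**Theorem 3.6.** Let $N\ge3$.

1. A $q$-resilient method exists if and only if (N) holds.
2. For every $q$-resilient method and every $1\le s\le q$, there is an execution with exactly $s$ faulty agents, and with intersecting honest intervals, in which at least $s$ honest problems remain unsolved.

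*Proof.* 1. Sufficiency follows from Theorem 3.4. For necessity we adapt the covering argument of [10]. The change needed is that the honest problems must be consistent in every execution used.

Suppose that (N) fails. Then $V$ has a partition $T,Y,Z,Q$ with $T\neq\emptyset$, $\#Y\le q$, $\#Z\le q$ and no edge between $T$ and $Q$, of one of two types.

- **Type I** ($N\le3q$): $Q=\emptyset$, $\#T\le q$, and $Y$ and $Z$ are nonempty.
- **Type II** (a set $Y\cup Z$ of at most $2q$ vertices disconnects $\Gamma$): $Q\ne\emptyset$.

Form a network on $V\times\{0,1,2\}$ as follows. For an edge $ij$ with $i\in T$ and $j\in Z$, join $(i,k+1)$ to $(j,k)$, with indices modulo 3. For every other edge $ij$, join $(i,k)$ to $(j,k)$. Then $(i,k)$ has exactly one neighbor over each neighbor of $i$. Let it run the program of agent $i$ with the interval $[k,k+1]$. Consider the sets
$$U_k=(V\setminus Z)\times\{k\}\quad(k=0,1,2),$$
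$$U_k'=\big(T\times\{k+1\}\big)\cup\big((Z\cup Q)\times\{k\}\big)\quad(k=0,1),$$
and, for Type I only, $U_k''=(V\setminus T)\times\{k\}$ for $k=0,1$.

Each of these sets induces a copy of $\Gamma$ with at most $q$ vertices deleted, and its intervals share the point $k+1$. Its members therefore behave as the honest agents of an admissible execution on $\Gamma$. In that execution the deleted agents are faulty and reproduce the messages that come from outside the set. Hence the outputs within each set have a common limit.

For Type I, consecutive sets in the chain $U_k,U_k'',U_k',U_{k+1}$ intersect. For Type II, the same is true of the chain $U_k,U_k',U_{k+1}$. So $U_0$ and $U_2$ have the same limit. But this limit must lie both in $[0,1]$ and in $[2,3]$, a contradiction.

2. By part 1, $N>2s$. Give $s$ agents the interval $\{0\}$, another $s$ agents the interval $\{3\}$, and the remaining agents $[0,3]$. Let everybody follow the method. We may regard either of the first two groups as faulty, and in both cases the honest intervals intersect. The remaining agents are honest in both cases, so the limit is the same. It differs from $0$ or from $3$. In one of the two cases, $s$ honest problems are therefore unsolved. ∎

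Finally we consider the cost. It is convenient to return to the setting of Algorithm 1.1, with a trusted coordinator. The coordinator sends one point $w_n$, computed as in Step 2, to all agents. Honest agents return $B_n^j$ as in Steps 3 and 4, and faulty agents return arbitrary closed half-spaces. For every $J\in\mathcal J$, the coordinator puts
$$D_1^J=C,\qquad D_{n+1}^J=D_n^J\cap\bigcap_{j\in J}B_n^j,\qquad p_{n+1}^J=\Pi(D_{n+1}^J),\qquad r_{n+1}^J=|p_{n+1}^J|, \tag{3.7}$$
and selects $x_{n+1}$ as in Step 7.

For $f_i(x,y)=\langle F_i(x),y-x\rangle$, we call $x\in C$ an *$\varepsilon$-solution* of problem $i$ if $\langle F_i(x),x-y\rangle\le\varepsilon$ for all $y\in C$.

**Theorem 3.7.** Let $0\le q<N$, and let the honest bifunctions and $G_0$ be as in Theorem 3.4.

1. The conclusions of Theorem 3.4 hold for the sequence $\{x_n\}$ of the coordinator, without conditions (N) and (T).
2. Suppose also that $\operatorname{diam}C\le R$, $x_1=a$ and $\theta_n=0$. Let $f_i(x,y)=\langle F_i(x),y-x\rangle$ for $i\in G$, where $F_i$ is $L$-Lipschitz, $\|F_i\|\le M$ on $C$, and $\rho\ge2L$. Then within
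$$\#\mathcal J\cdot\big(1+9R^2(M+\rho R)^2\varepsilon^{-2}\big)$$
iterations the coordinator finds an $\varepsilon$-solution of all but at most $q$ honest problems.

*Proof.* 1. Lemma 2.1, applied to (3.7), replaces Steps (i) and (ii) of the proof of Theorem 3.4. Lemma 3.3 gives $S\subset D_n^{G_0}$, which replaces Step (iii). Steps (iv) and (v) are unchanged.

2. The set $J_n$ selected for $x_n$ is now the first $J$ with $D_n^J\neq\emptyset$. It changes at most $\#\mathcal J-1$ times. While it does not change, Lemma 2.1 gives $\|x_{n+1}-x_n\|^2\le|x_{n+1}|^2-|x_n|^2$. Put $\delta=\varepsilon/(3(M+\rho R))$. Within $\#\mathcal J\cdot(1+R^2/\delta^2)$ iterations we reach an $n$ with $J_n=J_{n+1}$ and $\|x_{n+1}-x_n\|\le\delta$. The coordinator stops there and returns $x_n$.

Let $i\in G\cap J_n$, and write $F=F_i$, $w=w_n=x_n$, $y=y_n^i$ and $e=\|w-y\|$. Step 3 gives
$$\langle\rho(w-y)-F(w),x-y\rangle\le0\qquad\forall x\in C. \tag{3.8}$$
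Taking $x=w$ and using the Lipschitz bound, we get $\langle F(y),w-y\rangle\ge(\rho-L)e^2\ge\frac\rho2e^2$. So the linesearch accepts $m=0$, and $x_{n+1}\in B_n^i$ means that $\langle F(y),x_{n+1}-y\rangle\le0$.

Put $g=\rho(w-y)-F(w)+F(y)$. Adding (3.8) with $x=x_{n+1}$ gives $\langle g,x_{n+1}-y\rangle\le0$. Therefore
$$(\rho-L)e^2\le\langle g,w-y\rangle\le\langle g,w-x_{n+1}\rangle\le(\rho+L)e\delta,$$
so $e\le3\delta$. By (3.8) again, $\langle F(w),w-x\rangle\le(M+\rho R)e\le\varepsilon$ for all $x\in C$. ∎

The factor $\#\mathcal J$ cannot be replaced by a polynomial in $N$ and $q$. In the next theorem, one *query* returns the values of all $N$ operators at a chosen point of $C$.

**Theorem 3.8.** Let $q\ge1$, $N\ge3q+1$, $\varepsilon=1/(16N^2)$ and
$$C=\Big\{y\in[0,1]^N:\sum_jy_j=q\Big\}.$$
Consider a deterministic method that makes fewer than $\binom{N-q-1}{q}$ queries and returns a point of $C$. There are $(q+1)$-Lipschitz operators $F_1,\dots,F_N$ on $C$ and a set $G$ of $N-q$ problems with a common Minty solution, such that the returned point is an $\varepsilon$-solution of fewer than $N-2q$ problems in $G$.

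*Proof.* The letters $A$ and $E$ denote $q$-element subsets of $V$, and $\mathbf 1_A\in C$ is the indicator vector of $A$. Put
$$\beta_A(y)=\max\Big\{0,\ \sum_{j\in A}y_j-q+\frac12\Big\}.$$
If $y\in C$ and $\beta_A(y)>0$, then $A=\{j:y_j>\frac12\}$. So at most one $\beta_A$ is positive at each point of $C$. With $e_i$ the $i$th unit vector, define
$$F_i^E(y)=y_ie_i+\sum_{A\ne E}\beta_A(y)\mathbf 1_A.$$
These maps are continuous and piecewise affine on $C$, with Lipschitz constant at most $q+1$ on each piece. Hence they are $(q+1)$-Lipschitz on $C$.

If $A\ne E$ and $\beta_A(y)>0$, then $\langle\mathbf 1_A,y-\mathbf 1_E\rangle\ge(q-\frac12)-(q-1)=\frac12$. Thus, for $i\notin E$ and $y\in C$,
$$\langle F_i^E(y),y-\mathbf 1_E\rangle\ge y_i^2+\frac12\sum_{A\neq E}\beta_A(y)\ge0. \tag{3.9}$$
So $\mathbf 1_E$ is a common Minty solution for $G=V\setminus E$. Moreover, by (3.9), an $\varepsilon$-solution $y$ of a problem $i\in G$ satisfies
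$$y_i\le\frac1{4N}\qquad\text{and}\qquad\beta_A(y)<\frac14\quad\text{for all }A\ne E. \tag{3.10}$$

Run the method with the answers $y_ie_i+\sum_A\beta_A(y)\mathbf 1_A$, and let $\hat y$ be its output. Call $A$ *touched* if $\beta_A>0$ at some query point. Fewer than $\binom{N-q-1}q$ sets are touched. If $E$ is untouched, the method makes the same queries and returns $\hat y$ on the instance $F^E$. Let $Z=\{j:\hat y_j\le1/(4N)\}$.

*Case I:* $\#Z\ge N-q$. Choose $A\supset V\setminus Z$. Then $\sum_{j\notin A}\hat y_j\le\frac14$, so $\beta_A(\hat y)\ge\frac14$. Since $\binom Nq>\binom{N-q-1}q$, there is an untouched $E\ne A$. By (3.10), $\hat y$ is an $\varepsilon$-solution of no problem in $V\setminus E$.

*Case II:* $\#Z\le N-q-1$. Choose $Z'\supset Z$ with $\#Z'=N-q-1$, and an untouched $E\subset Z'$. By (3.10), the problems in $V\setminus E$ of which $\hat y$ is an $\varepsilon$-solution all belong to $Z'\setminus E$. This set has $N-2q-1$ elements. ∎

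For $N=3q+1$ the lower bound is $\binom{2q}q\ge4^q/(2q+1)$. For fixed $q$ it is of order $N^q$, while Theorem 3.7 handles the same instances with $O(N^{q+5})$ queries.

## 4. Application to Signal Recovery

We illustrate Theorem 3.4 by an analytic example; no numerical experiments are reported.

Let $\bar x\in C$ be an unknown signal. The set $C$ may be all of $H$ or, for a sparse signal, an $\ell_1$-ball. Each honest agent $i$ has a bounded linear operator $A_i$ from $H$ into a Hilbert space, and the exact measurement $t_i=A_i\bar x$. At most $q$ agents have corrupted data or act maliciously. The honest agents use the gradient of the nonconvex loss $\frac12\log(1+\|A_ix-t_i\|^2)$, that is,
$$F_i(x)=\frac{A_i^*(A_ix-t_i)}{1+\|A_ix-t_i\|^2},\qquad f_i(x,y)=\langle F_i(x),y-x\rangle. \tag{4.1}$$

Conditions (B1)–(B3) hold because $F_i$ is continuous. In general $f_i$ is neither monotone nor jointly weakly continuous, as the case $C=H=\ell_2$, $A_i=I$, $t_i=0$ shows. For every $y\in C$,
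$$f_i(y,\bar x)=-\frac{\|A_i(y-\bar x)\|^2}{1+\|A_i(y-\bar x)\|^2}\le0. \tag{4.2}$$
Thus $\bar x$ is a common Minty solution of the honest problems. Identity (4.2) also shows that every $x\in EP(C,f_i)$ satisfies $A_ix=t_i$.

Assume (N) and (T). Suppose that the kernels of any $N-2q$ of the honest operators intersect only in $0$, which is the usual redundancy condition of secure estimation [21]. By Theorem 3.4, the limit $x^*$ satisfies $A_i(x^*-\bar x)=0$ for at least $N-2q$ honest agents. Hence
$$\|x_n^i-\bar x\|\to0\qquad\text{for every honest agent }i.$$
The operators need not have closed range, and the faulty agents never have to be identified.

## 5. Conclusion

We have extended the parallel inertial method of [5] to networks with unbounded delays and faulty agents. Under (B1)–(B3), (N) and (T), a common Minty solution for $N-q$ honest agents suffices for strong convergence to a point that solves all but at most $q$ honest problems. For deterministic methods and $N\ge3$, condition (N) is necessary and the count is optimal. An exponential dependence on $q$ cannot be avoided by deterministic black-box methods with this guarantee. The exact network condition for directed graphs, and the cost of randomized methods, are not settled here.

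## References

[1] L.D. Muu, W. Oettli, Convergence of an adaptive penalty scheme for finding constrained equilibria, Nonlinear Anal. 18 (1992) 1159–1166.

[2] B.V. Dinh, D.S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, J. Comput. Appl. Math. 302 (2016) 106–117.

[3] J.J. Strodiot, P.T. Vuong, T.T.V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, J. Global Optim. 64 (2016) 159–178.

[4] O.S. Iyiola, F.U. Ogbuisi, Y. Shehu, An inertial type iterative method with Armijo linesearch for nonmonotone equilibrium problems, Calcolo 55 (2018) 52.

[5] K. Kankam, W. Wongjak, J. Kotcharerg, W. Cholamjiak, Solving common nonmonotone equilibrium problems using a parallel inertial type algorithm with Armijo linesearch, Thai J. Math. 19 (3) (2021) 1096–1111.

[6] S. Suantai, D. Yambangwai, W. Cholamjiak, Solving common nonmonotone equilibrium problems using an inertial parallel hybrid algorithm with Armijo line search with applications to image recovery, Adv. Difference Equ. 2021 (2021) 410.

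[7] L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022 (2020).

[8] R.S. Burachik, R. Díaz Millán, A projection algorithm for non-monotone variational inequalities, Set-Valued Var. Anal. 28 (2020) 149–166.

[9] D. Dolev, The Byzantine generals strike again, J. Algorithms 3 (1982) 14–30.

[10] M.J. Fischer, N.A. Lynch, M. Merritt, Easy impossibility proofs for distributed consensus problems, Distrib. Comput. 1 (1986) 26–39.

[11] H. Mendes, M. Herlihy, N. Vaidya, V.K. Garg, Multidimensional agreement in Byzantine systems, Distrib. Comput. 28 (2015) 423–441.

[12] L. Su, N.H. Vaidya, Byzantine-resilient multiagent optimization, IEEE Trans. Automat. Control 66 (2021) 2227–2233.

[13] N. Gupta, N.H. Vaidya, Fault-tolerance in distributed optimization: the case of redundancy, Proc. ACM Symposium on Principles of Distributed Computing (2020) 365–374.

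[14] J. Zhu, Y. Lin, A. Velasquez, J. Liu, Resilient constrained consensus over complete graphs via feasibility redundancy, Proc. American Control Conference (2022).

[15] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[16] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

[17] M. Bürger, G. Notarstefano, F. Allgöwer, A polyhedral approximation framework for convex and robust distributed optimization, IEEE Trans. Automat. Control 59 (2014) 384–395.

[18] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983).

[19] R. Diestel, Graph Theory, 5th ed., Springer, Berlin (2017).

[20] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, Englewood Cliffs (1989).

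[21] H. Fawzi, P. Tabuada, S. Diggavi, Secure estimation and control for cyber-physical systems under adversarial attacks, IEEE Trans. Automat. Control 59 (2014) 1454–1467.
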